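\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Ex}[theorem]{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ph}{\mathfrak{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Cg}{\mathcal{C}_\gamma}
\newcommand{\Tg}{\mathcal{T}_\gamma}
\newcommand{\Sg}{\mathcal{S}_\gamma}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[A short proof of approximate controllability]{A short proof of approximate controllability for impulsive fractional evolution equations of order $1<\alpha<2$ with bounded nonlinearity and state-dependent delay}
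\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, non-instantaneous impulses, state-dependent delay, cosine family, Schauder's theorem}
\subjclass[2020]{93B05, 34K37, 34K45}

\begin{abstract}
We give a short proof of the approximate controllability theorem of Arora, Mohan and Dabas for fractional evolution equations of order $1<\alpha<2$ with non-instantaneous impulses and state-dependent delay. As in their work, the linear part generates a bounded cosine family and has compact resolvent, the linear system is approximately controllable, the nonlinearity is integrably bounded, and the impulses and their time derivatives are bounded and completely continuous. We interpolate between finitely many controls and apply Schauder's theorem once. No optimal control, duality mapping or passage to a limit is needed, and the state space may be any Banach space. Two conditions used tacitly in the original proof are made explicit: the last impulse ends before the final time, and the nonlinear term is jointly continuous in the trajectory and the delayed time. We show that the theorem is false if either is dropped.
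\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Evolution equations of order $\alpha\in(1,2)$ in time lie between diffusion and wave propagation, and they model media with memory (cf. \cite{Mai}). In some models the state is also prescribed by an outside action during certain time intervals. Such non-instantaneous impulses go back to Hern\'andez and O'Regan \cite{HO}. The forcing may further depend on the history of the state, at a time determined by the state itself. For these systems it is natural to ask whether a control can bring the final state arbitrarily close to any target, that is, whether the system is approximately controllable.

Several methods transfer this property from a linear system to a semilinear one. Seidman \cite{Se} and Naito and Seidman \cite{NS} studied the invariance of reachable sets under nonlinear perturbations by compactness and fixed point arguments. Mahmudov \cite{Mah} used feedback controls built from a regularized inverse of the Gramian, and Leiva, Merentes and Sanchez \cite{LMS} studied semilinear dense range operators in Hilbert spaces. Another method leaves a trajectory unchanged until shortly before the final time and steers only afterwards (see \cite{BG,LZ} and, recently, \cite{HP}). It requires a causal equation, a separate existence theory, and controllability on short intervals.

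For equations of order $1<\alpha<2$, Zhou and He \cite{ZH} expressed mild solutions through cosine families. In this framework, Arora, Mohan and Dabas \cite[Theorem 4.3]{AMD} obtained the approximate controllability of the system \eqref{sys} below. They solve a linear-regulator problem and construct a feedback on each interval between impulses, using the duality mapping and a parameter $\lambda>0$. They estimate these feedbacks by a discrete Gronwall inequality, find a fixed point for each $\lambda$, and let $\lambda\downarrow0$ by weak compactness. The last step is delicate. The regularized inverse is in general nonlinear outside Hilbert spaces, the bounds on the controls depend on $\lambda$, and the linear hypothesis concerns the whole time interval while the last feedback acts on only part of it.

In this paper we avoid that construction by means of two observations. First, the impulses do not change the range of the linear control operator, since they only compose it with the identity minus a nilpotent shift. Second, the remaining part of the final state lies in one compact set, whatever the trajectory. Finitely many controls therefore suffice for a given target and accuracy, and any fixed point of the resulting solution map already has that accuracy. The general strategy is in the spirit of \cite{Se,NS}, and the interpolation between the controls is the classical Schauder projection (see \cite{GD}). We claim neither device as new.

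The system under study is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
{}^C\mathrm{D}^\alpha_{0,t}x(t)&=Ax(t)+Bu(t)+f(t,x_{\varrho(t,x_t)}), && t\in(s_j,\tau_{j+1}],\ 0\le j\le p,\\
x(t)&=h_j(t,x(\tau_j^-)),\quad x'(t)=h_j'(t,x(\tau_j^-)), && t\in(\tau_j,s_j],\ 1\le j\le p,\\
x_0&=\psi\in\Ph,\quad x'(0)=\eta\in\X,
\end{aligned}
\right.
\end{equation}
where
\begin{itemize}
\item ${}^C\mathrm{D}^\alpha_{0,t}$ is the Caputo derivative, $1<\alpha<2$, and $J=[0,T]$;
\item $A$ is a linear operator in a real Banach space $\X$;
\item $\UU$ is a Hilbert space, $B\in\mathcal L(\UU;\X)$ and $u\in L^2(J;\UU)$;
\item $0=s_0<\tau_1\le s_1\le\dots\le\tau_p\le s_p<\tau_{p+1}=T$;
\item $h_j$ maps $[\tau_j,s_j]\times\X$ to $\X$, $h_j'=\partial_th_j$, and $x(\tau_j^-)=x(\tau_j)$;
\item the history $x_t(\theta)=x(t+\theta)$, $\theta\le0$, lies in a phase space $\Ph$, and $f:J\times\Ph\to\X$;
\item $\varrho:J\times\Ph\to(-\infty,T]$ is continuous.
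\end{itemize}
As in \cite{AMD}, we allow $\varrho(t,\varphi)>t$, so the equation need not be causal.

Our Theorem \ref{main} contains \cite[Theorem 4.3]{AMD}, with two provisos on which the proof there also relies. We take $s_p<T$, and we understand the continuity of $f(s,x_t)$ in $t$ and $x$ as joint continuity. The latter follows from the printed assumptions in the concrete phase space used in \cite{AMD}. Without either one of the provisos, the general statement is false. On the other hand, we do not need separability, reflexivity, strict convexity or the smallness condition of \cite{AMD}.

Section \ref{prelim} fixes the setting and compares our assumptions with those of \cite{AMD}. Section \ref{linear} contains two lemmas on the linear problem, and Section \ref{semilinear} proves the theorem. Section \ref{app} gives an application and a counterexample for separate continuity.

\section{Preliminaries}\label{prelim}

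A map is called \emph{completely continuous} if it is continuous and sends bounded sets to relatively compact sets. We use Schauder's theorem in the following form (see \cite{GD}): a completely continuous self-map of a nonempty, closed, bounded, convex subset of a Banach space has a fixed point.

\subsection{The cosine family}

\begin{Ass}\label{assR}
The operator $A$ satisfies the following conditions.
\begin{itemize}
\item[(R1)] $A$ is closed and densely defined.
\item[(R2)] The resolvent $R(\lambda^2;A)$ exists for $\lambda>0$, and $\|\partial_\lambda^k(\lambda R(\lambda^2;A))\|\le Mk!\,\lambda^{-k-1}$ for all $k\ge0$.
\item[(R3)] The resolvent of $A$ is compact at one point, and hence at all points.
\end{itemize}
\end{Ass}

By the generation theorem for cosine families \cite[Sections 3.14 and 3.15]{ABHN}, (R1)--(R2) hold if and only if $A$ generates a strongly continuous cosine family with $\|C(t)\|\le M$. In that case
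\begin{equation}\label{laplace}
\lambda R(\lambda^2;A)v=\int_0^\infty e^{-\lambda r}C(r)v\dd r,\qquad \lambda>0,\ v\in\X.
\end{equation}
Put $S(t)v=\int_0^tC(r)v\dd r$ and $\gamma=\alpha/2$. Mainardi's function $M_\gamma$ is a probability density on $(0,\infty)$ with $k$th moment $k!/\Gamma(1+\gamma k)$ (see \cite[Appendix F]{Mai}). For $t\ge0$, define the strong integrals
\[
\Cg(t)=\int_0^\infty M_\gamma(\theta)C(t^\gamma\theta)\dd\theta,\quad
\Tg(t)=\int_0^t\Cg(s)\dd s,\quad
\Sg(t)=\int_0^\infty\gamma\theta M_\gamma(\theta)S(t^\gamma\theta)\dd\theta.
\]
Set $P(t)=t^{\gamma-1}\Sg(t)$ for $t>0$, and $P(t)=0$ for $t\le0$. Results of the following kind are known (cf. \cite{CPP,ZH}). We include a direct proof.

\begin{lem}\label{families}
Assume (R1)--(R3). The operators $\Cg(t)$ and $\Tg(t)$ are strongly continuous and uniformly bounded for $t\in J$, and compact for $t>0$. The functions $\Sg$ on $[0,\infty)$ and $P$ on $\R$ are norm continuous, and their values are compact operators.
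\end{lem}

\begin{proof}
The first assertion follows from $\|C(t)\|\le M$ and dominated convergence. For $m\in L^1(0,\infty)$, let $C[m]v=\int_0^\infty m(r)C(r)v\dd r$, so that $\|C[m]\|\le M\|m\|_1$. By \eqref{laplace} and (R3), $C[m]$ is compact when $m(r)=e^{-\lambda r}$ with $\lambda>0$. These exponentials span a dense subspace of $L^1(0,\infty)$, so every $C[m]$ is compact.

In particular, $S(t)=C[\mathbf 1_{(0,t)}]$ is compact and $M$-Lipschitz in $t\ge0$. For $t>0$ we have $\Cg(t)=C[t^{-\gamma}M_\gamma(t^{-\gamma}\,\cdot)]$. This operator is compact, and it is norm continuous in $t>0$ because dilation is continuous in $L^1$. The integrals defining $\Tg(t)$ and $\Sg(t)$ thus converge in operator norm, and so they are compact. Finally,
\[
\|\Sg(t)-\Sg(t')\|\le \frac{M}{\Gamma(\alpha)}\,|t^\gamma-(t')^\gamma|,\qquad \Sg(0)=0.
\]
Hence $\|P(t)\|\le Mt^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, and $P$ is continuous at $0$ as well.
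\end{proof}

\subsection{Phase space}

Let $PC(J;\X)$ consist of the functions that are continuous on $[0,\tau_1]$ and on each $(\tau_j,\tau_{j+1}]$, and have a right limit at each $\tau_j$, $1\le j\le p$. It is a Banach space under the supremum norm. Given $\psi\in\Ph$, put
\[
\Z=\{x\in PC(J;\X):x(0)=\psi(0)\},
\]
and extend each $x\in\Z$ by $\psi$ to $(-\infty,0]$. Let $\mathcal D$ denote the range of $\varrho$.

The phase space $\Ph$ is a seminormed space of functions from $(-\infty,0]$ to $\X$. We require only that, for some constant $K$,
\begin{equation}\label{phase}
x_t\in\Ph\quad\text{and}\quad\|x_t-y_t\|_\Ph\le K\|x-y\|_\infty,\qquad x,y\in\Z,\ t\in J\cup\mathcal D.
\end{equation}
For $t\in J$, this is the axiom (A1) of \cite{AMD} applied to $x$ and to $x-y$. For negative $t\in\mathcal D$, it says only that $\psi_t\in\Ph$, which is a standing assumption there.

\subsection{Mild solution and assumptions}

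For $g\in L^1(J;\X)$, put $(Vg)(t)=\int_0^TP(t-s)g(s)\dd s$ and
\[
(Wg)(t)=\begin{cases}(Vg)(t)-(Vg)(s_j),&t\in(s_j,\tau_{j+1}],\ 0\le j\le p,\\ 0,&\text{elsewhere on }J.\end{cases}
\]
For $x\in\Z$, put $(Fx)(s)=f(s,x_{\varrho(s,x_s)})$ and, with $1\le j\le p$,
\[
(Hx)(t)=\begin{cases}
\Cg(t)\psi(0)+\Tg(t)\eta,&t\in[0,\tau_1],\\
h_j(t,x(\tau_j)),&t\in(\tau_j,s_j],\\
\Cg(t-s_j)h_j(s_j,x(\tau_j))+\Tg(t-s_j)h_j'(s_j,x(\tau_j)),&t\in(s_j,\tau_{j+1}].
\end{cases}
\]

\begin{Def}
A \emph{mild solution} of \eqref{sys} with control $u$ is a function $x\in\Z$ such that
\begin{equation}\label{mild}
x=Hx+WFx+WBu.
\end{equation}
The system is \emph{approximately controllable} on $J$ if, for all $\psi\in\Ph$, $\eta,x_T\in\X$ and $\varepsilon>0$, some $u\in L^2(J;\UU)$ has a mild solution with $\|x(T)-x_T\|\le\varepsilon$.
\end{Def}

Written out, \eqref{mild} is the formula of \cite[Definition 2.13]{AMD}. Uniqueness of mild solutions is proved neither there nor here.

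\begin{Ass}\label{assH}
We impose the following conditions.
\begin{itemize}
\item[(H0)] The linear system without impulses is approximately controllable. That is, the operator $L_0:L^2(J;\UU)\to\X$, $L_0u=(VBu)(T)$, has dense range.
\item[(H1)] For each $\psi\in\Ph$, the function $Fx$ is strongly measurable for every $x\in\Z$, and $(t,x)\mapsto f(s,x_t)$ is continuous on $\mathcal D\times\Z$ for a.e.\ $s\in J$.
\item[(H2)] Each $h_j(\cdot,v)$ is continuously differentiable, each $h_j(t,\cdot)$ and $h_j'(t,\cdot)$ is completely continuous, and $\|h_j\|\le\kappa_j$, $\|h_j'\|\le\vartheta_j$ on $[\tau_j,s_j]\times\X$.
\item[(H3)] There is $\mu\in L^1(J)$ with $\|f(s,\varphi)\|\le\mu(s)$ for all $(s,\varphi)\in J\times\Ph$.
\end{itemize}
\end{Ass}

\begin{rem}[Comparison with \cite{AMD}]\label{compare}
Conditions (R1)--(R3) are unchanged.

(a) The condition (H0) of \cite{AMD} involves the duality mapping $\mathscr J$ and the Gramian
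\[
\Phi x^*=L_0\big(B^*\Sg(T-\cdot)^*x^*\big),\qquad x^*\in\X^*.
\]
It says that, for each $v\in\X$, the solution of $\lambda z_\lambda+\Phi\mathscr J[z_\lambda]=\lambda v$ tends to $0$ as $\lambda\downarrow0$. Then $v-z_\lambda$ lies in the range of $L_0$ and tends to $v$, so our (H0) holds.

(b) Condition (H2) is that of \cite{AMD}. It is missing from the printed list in Theorem 4.3 there, but the proof invokes it by name. If complete continuity is understood as weak-to-norm sequential continuity, it implies our version in the reflexive spaces considered there. Condition (H3) is imposed in \cite{AMD} with $\mu\in L^{1/\delta}(J)\subset L^1(J)$, where $0\le\delta\le\gamma$.

(c) The partition in \cite{AMD} formally allows $s_p=T$. If $\tau_p=s_p=T$, the last impulse never acts and can be deleted. If $\tau_p<s_p=T$, then $\|x(T)\|\le\kappa_p$ for every control, so approximate controllability fails whenever $\X\ne\{0\}$.

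(d) Besides the measurability of $Fx$, the condition (H1)(i) of \cite{AMD} asks for the continuity of $f(s,\cdot)$ and of $t\mapsto f(s,x_t)$. Step (3) in the proof of Theorem 4.2 there lets $t$ and $x$ vary together, which is the joint continuity in our (H1). By \eqref{phase}, joint continuity follows from the continuity of $f(s,\cdot)$ whenever each map $t\mapsto x_t$ is continuous from $\mathcal D$ to $\Ph$. This is so in the phase space $\mathcal{PC}_g$ of \cite{AMD}: for $t\ge0$ it is the continuity of translation in the weighted $L^1$ norm, and for $t\le0$ it is assumed there. For a general phase space, Example \ref{counter} shows that separate continuity does not suffice.
\end{rem}

\section{The linear control problem}\label{linear}

Throughout this section we assume (R1)--(R3). The first lemma concerns the response to a forcing term.

\begin{lem}\label{compactW}
The operator $W:L^1(J;\X)\to PC(J;\X)$ is compact.
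\end{lem}

\begin{proof}
Since $W$ is $V$ followed by a bounded linear map, it suffices to show that $V:L^1(J;\X)\to C(J;\X)$ is compact. By Lemma \ref{families}, $P$ is uniformly norm continuous on $[-T,T]$. So the functions $Vg$ with $\|g\|_1\le1$ are equicontinuous. For the same reason, each map $g\mapsto(Vg)(t)$ is a norm limit of compact operators $g\mapsto\sum_iP(t-r_i)\int_{I_i}g$, where the $I_i$ are short intervals partitioning $J$ and $r_i\in I_i$. This map is therefore compact, and the Arzel\`a--Ascoli theorem applies.
\end{proof}

The control enters the final state in \eqref{mild} through the operator $Lu=(WBu)(T)$. The second lemma shows that the impulses do not affect its range.

\begin{lem}\label{range}
The operators $L$ and $L_0$ have the same range.
\end{lem}

\begin{proof}
Let $d=T-s_p>0$. Define the shift $\sigma$ on $L^2(J;\UU)$ by $(\sigma u)(s)=u(s-d)$ for $s>d$, and $(\sigma u)(s)=0$ otherwise. A change of variable gives $(VBu)(s_p)=L_0\sigma u$, so that
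\[
L=L_0(I-\sigma).
\]
Since $\sigma^n=0$ when $nd\ge T$, the operator $I-\sigma$ is invertible.
\end{proof}

\section{Approximate controllability of the impulsive system}\label{semilinear}

\begin{theorem}\label{main}
Let $\X$ be a Banach space, let $s_p<T$, and let $\Ph$ satisfy \eqref{phase}. Under (R1)--(R3) and (H0)--(H3), the system \eqref{sys} is approximately controllable on $J$.
\end{theorem}

\begin{proof}
Fix $\psi$, $\eta$, $x_T$ and $\varepsilon>0$, and put $N=H+WF$. This map sends $\Z$ into $\Z$.

\medskip
\noindent\textbf{Step (1):} \emph{$N$ is completely continuous and has bounded range.}
Let $x^n\to x$ in $\Z$. By \eqref{phase}, $\varrho(s,x^n_s)\to\varrho(s,x_s)$ for each $s\in J$. Hence $Fx^n\to Fx$ almost everywhere by (H1), and in $L^1(J;\X)$ by (H3) and dominated convergence. Also $\|Fx\|_1\le\|\mu\|_1$ for all $x\in\Z$. By Lemma \ref{compactW}, $WF$ is continuous and its whole range is relatively compact.

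The range of $H$ is bounded by (H2). We check its complete continuity on each interval of the partition.
\begin{itemize}
\item On $[0,\tau_1]$, $Hx$ does not depend on $x$.
\item On $[\tau_j,s_j]$, all the functions $h_j(\cdot,v)$ are $\vartheta_j$-Lipschitz, so their pointwise convergence is uniform. By (H2) and the Arzel\`a--Ascoli theorem, $v\mapsto h_j(\cdot,v)$ is completely continuous into $C([\tau_j,s_j];\X)$.
\item On $(s_j,\tau_{j+1}]$, $H$ is the completely continuous map $x\mapsto(h_j,h_j')(s_j,x(\tau_j))\in\X^2$, followed by the bounded linear map $(v,w)\mapsto\Cg(\cdot-s_j)v+\Tg(\cdot-s_j)w$.
\end{itemize}

\medskip
\noindent\textbf{Step (2):} \emph{Finitely many controls suffice.}
The operators $\Cg(T-s_p)$ and $\Tg(T-s_p)$ are compact by Lemma \ref{families}, and $h_p$, $h_p'$ are bounded. Hence $\{(Hx)(T):x\in\Z\}$ is relatively compact (it is a single point if $p=0$). Since $WF$ has relatively compact range, the set
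\[
\{x_T-(Nx)(T):x\in\Z\}
\]
has compact closure. By (H0) and Lemma \ref{range}, the open balls of radius $\varepsilon$ centered at the points $Lu$ cover $\X$. Finitely many of them, with centers $Lu_1,\dots,Lu_n$, thus cover this set. For $x\in\Z$, define
\[
a_i(x)=\max\big\{0,\ \varepsilon-\|(Nx)(T)+Lu_i-x_T\|\big\},\qquad
u[x]=\frac{\sum_{i=1}^na_i(x)u_i}{\sum_{i=1}^na_i(x)}.
\]
The denominator is positive. So $x\mapsto u[x]$ is continuous, and its values lie in the convex hull of $u_1,\dots,u_n$, which is compact. Only the indices with $\|(Nx)(T)+Lu_i-x_T\|<\varepsilon$ have nonzero weight. By convexity of the norm,
\begin{equation}\label{close}
\|(Nx)(T)+Lu[x]-x_T\|<\varepsilon\qquad\text{for every }x\in\Z.
\end{equation}

\medskip
\noindent\textbf{Step (3):} \emph{The fixed point.}
By Steps (1) and (2), the map $x\mapsto Nx+WBu[x]$ is completely continuous, and its range lies in $\mathcal E_r=\{x\in\Z:\|x\|_\infty\le r\}$ for some $r$. The set $\mathcal E_r$ is nonempty, closed, bounded and convex, so Schauder's theorem gives a fixed point $x$. By \eqref{mild}, $x$ is a mild solution with the control $u[x]$. By \eqref{close}, $\|x(T)-x_T\|<\varepsilon$.
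\end{proof}

The control just constructed may be nonzero during the impulses, as the definition permits. The next remark, which the theorem does not need, shows that this can be avoided. It rests on the known analyticity in time of subordinated families (cf. \cite{Baz}, and \cite{KW} for its use in control).

\begin{rem}\label{window}
For any $0<d\le T-s_p$, the control in Theorem \ref{main} can be taken to vanish outside $[T-d,T]$. Indeed, $L=L_0$ on such controls, and it suffices to show that their image is dense, since the $u_i$ can then be chosen among them.

Let $x^*\in\X^*$ annihilate this image, and let $v\in\UU$. With $w=t^{-\gamma}$, the function
\begin{equation}\label{analytic}
\langle x^*,\Sg(t)Bv\rangle=\gamma w^2\int_0^\infty rM_\gamma(wr)\langle x^*,S(r)Bv\rangle\dd r
\end{equation}
vanishes for $0<t<d$. The entire function $M_\gamma$ has the Hankel representation \cite[Appendix F]{Mai}
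\[
M_\gamma(z)=\frac1{2\pi i}\int e^{\zeta-z\zeta^\gamma}\zeta^{\gamma-1}\dd\zeta .
\]
Take the contour formed by the rays $\arg\zeta=\pm\beta$, $|\zeta|\ge1$, and the unit arc through $1$ joining them, where $\pi/2<\beta<\pi/(2\gamma)$. Choose $\delta>0$ with $\gamma\beta+\delta<\pi/2$. Then $|M_\gamma(z)|\le c\,e^{-|z|\cos(\gamma\beta+\delta)}$ for $|\arg z|\le\delta$. Since $\|S(r)\|\le Mr$, the right side of \eqref{analytic} is holomorphic in the sector $|\arg w|<\delta$. It therefore vanishes for all $t>0$. Thus $x^*$ annihilates the range of $L_0$, and $x^*=0$ by (H0). The Hahn--Banach theorem gives the required density.
\end{rem}

\section{Application and a counterexample}\label{app}

We first apply the theorem to a fractional wave equation modeled on \cite[Section 5]{AMD}. The nonreflexive space $L^1$ is now allowed.

\begin{Ex}
Let $\X=L^q(0,\pi)$ with $1\le q<\infty$, and let $A=\partial_\xi^2$ with Dirichlet boundary conditions. D'Alembert's formula for odd $2\pi$-periodic extensions gives a cosine family with $M=1$. The domain of $A$ embeds compactly in $\X$, so (R1)--(R3) hold.

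Let $B$ have dense range; one may take the inclusion of $H^1(0,\pi)$ in $\X$. By dominated convergence, $t^{1-\alpha}P(t)\to I/\Gamma(\alpha)$ strongly as $t\downarrow0$. For $v\in\UU$, it follows that
\[
L_0\big(\Gamma(\alpha+1)d^{-\alpha}\mathbf 1_{[T-d,T]}v\big)\to Bv\qquad\text{as }d\downarrow0,
\]
which proves (H0).

Let $\Ph$ consist of the left-continuous, piecewise continuous histories with finite norm $\|\varphi\|_\Ph=\int_{-\infty}^0e^\theta\|\varphi(\theta)\|\dd\theta$. Let $\varrho:J\times\Ph\to J$ be continuous. With kernels $k_j\in C^1(J\times[0,\pi]^2)$ and the sine taken pointwise, put
\[
f(t,\varphi)=\sin\Big(\int_{-\infty}^0e^\theta\varphi(\theta)\dd\theta\Big),\qquad
h_j(t,v)(\xi)=\int_0^\pi k_j(t,\xi,z)\cos^2(v(z))\dd z.
\]
The function $f$ is bounded and Lipschitz, and $t\mapsto x_t$ is continuous. Hence (H1) and (H3) hold. The maps $h_j$ and $h_j'$ are Lipschitz in $v$, and their values are uniformly bounded and equicontinuous in $\xi$. Hence (H2) holds. By Theorem \ref{main}, the system is approximately controllable whenever $s_p<T$.
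\end{Ex}

We now justify the joint continuity in (H1). The example exploits the discontinuity of $t\mapsto x_t$ in the supremum norm, a known difficulty for impulsive systems (cf. \cite{Gu}).

\begin{Ex}\label{counter}
The following system satisfies the assumptions of \cite{AMD} as printed, with separate continuity only. For one choice of initial data, it has no mild solution for any control.

\medskip
\noindent\textbf{Step 1:} \emph{The data.}
Take $\X=\R^2$, $\UU=\R$, $T=2$, $p=1$, $\tau_1=1$, $s_1=3/2$, $h_1=0$, and
\[
A=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\qquad Bu=ue_1.
\]
Since $A$ is symmetric and negative definite, (R1)--(R3) hold. The moments of $M_\gamma$ give $P(t)=\sum_{k\ge0}A^kt^{\alpha k+\alpha-1}/\Gamma(\alpha k+\alpha)$ for $t>0$. As $e_1$ and $Ae_1$ span $\R^2$, the Gramian $\Phi$ is positive definite, and the condition (H0) of \cite{AMD} holds.

Let $\Ph$ be the Banach space of bounded left-continuous histories with right limits, under the supremum norm. Write $\Delta\varphi(\theta)=\varphi(\theta^+)-\varphi(\theta)$, and let $I^\alpha$ be the Riemann--Liouville integral from $0$. For $s\in J$ and $z=(z^1,z^2)\in L^1((0,1);\R^2)$, set
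\[
b(s,z)=\min\Big\{1,\int_0^{\min\{s,1\}}\big|z^2-I^\alpha(z^1-2z^2)\big|\dd r\Big\},
\]
where superscripts denote coordinates. Let $G(a,c)=|a-c|/(|a|+|c|)$ and $G(0,0)=1$. The function $b$ is continuous, and $G$ is Borel and separately continuous. Extending $\varphi$ by zero to $(0,\infty)$, define $\varrho(s,\varphi)=2-b(s,\varphi(\cdot-s))$ and
\[
f(s,\varphi)=e_2\max_{-4\le\theta\le-2}\min\Big\{1-|\theta+3|,\ (|\Delta\varphi(\theta)|-1)_+,\ G\big(\theta+3,b(s,\varphi(\theta+1+\cdot))\big)\Big\}.
\]

\medskip
\noindent\textbf{Step 2:} \emph{The printed assumptions hold.}
The function $\varrho$ takes values in $[1,2]$, and it is continuous because translation is continuous in $L^1$. Since $|f|\le1$, the growth, boundedness and smallness conditions of \cite{AMD} hold. Within distance $1/4$ of a given $\varphi$, only the finitely many $\theta\in[-4,-2]$ with $|\Delta\varphi(\theta)|>1/2$ can contribute to the maximum. So $f(s,\cdot)$ is continuous. For any $\psi\in\Ph$, $x\in\Z$ and $t\in J$,
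\[
f(s,x_t)=e_2\max_r\min\Big\{(1-|r-t+3|)_+,\ |\Delta x(r)|-1,\ G\big(r-t+3,b(s,x(r+1+\cdot))\big)\Big\}.
\]
Here $r$ runs over the finitely many points of $[-4,0]$ with $|\Delta x(r)|>1$, and an empty maximum is $0$. The second argument of $G$ does not depend on $t$, so $t\mapsto f(s,x_t)$ is continuous. The same formula shows that $Fx$ is Borel, since $\varrho(s,x_s)=2-b(s,x)$.

\medskip
\noindent\textbf{Step 3:} \emph{There is no mild solution.}
Take $\psi=2e_1\mathbf 1_{(-\infty,-1]}$ and $\eta=0$. Only $r=-1$ contributes, so with $b=b(s,x)$ we get
\[
(Fx)(s)=e_2\min\{1-b,\,G(b,b)\}=\chi(s)e_2,
\]
where $\chi$ is the indicator function of $\{s:b(s,x)=0\}$. By the series for $P$, a mild solution satisfies $x=I^\alpha(Ax+Bu+Fx)$ on $[0,1]$. The second coordinate of this equation gives
\[
b(s,x)=\min\Big\{1,\int_0^sI^\alpha\chi\dd r\Big\},\qquad 0\le s\le1.
\]
If $b(s,x)=0$ for some $s\in(0,1]$, then $\chi=1$ on $[0,s]$ because $b(\cdot,x)$ is nondecreasing. The formula then gives $b(s,x)>0$. Otherwise $\chi=0$ on $(0,1]$, and the formula gives $b(s,x)=0$ there. Both cases are contradictory.
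\end{Ex}

\section{Conclusions}

Under Assumptions \ref{assR} and \ref{assH}, and with $s_p<T$, the approximate controllability of \eqref{sys} comes from two facts. The control operator has the same range as it has without impulses, and the rest of the final state stays in a fixed compact set. A finite cover and one application of Schauder's theorem complete the proof. The geometry of the state space plays no role. The global bounds in (H2) and (H3) are used to obtain the compact set, and we make no claim for unbounded nonlinearities.

\end{document}
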